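# Minimax-Optimal Hierarchical Federated Learning with Growing Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a video caching network every content request adds a training sample, so the loss minimized by hierarchical federated learning (HFL) keeps moving. We strengthen the convergence theorem that Pervej and Molisch gave for their resource-aware HFL (RawHFL) algorithm in this setting. We first show that RawHFL need not converge when the datasets grow. We then prove a closed-form bound covering client selection, unequal workloads, lossy uplinks and larger learning rates, and combine it with restarts. For reliable links and equal workloads, the resulting rate is optimal among all randomized algorithms, up to an absolute constant, for all parameter values. After $K$ global rounds, the optimal squared gradient norm decays as $K^{-2/5}$ with noisy gradients and as $K^{-2/3}$ with exact ones. For fixed datasets, the same formula gives the minimax rate of two-tier HFL.

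## I. Introduction

Caching videos at the wireless edge saves backhaul traffic only if the network can predict what its users will request. Request histories are private and spread over many cells, which makes HFL a natural way to train the predictor. The histories also grow with every request, so the network must maintain a good model for a loss that changes during training. Pervej and Molisch [1] proposed RawHFL for this task. This paper determines how well the task can be done.

Below, $K$, $E$ and $L$ count global rounds, edge rounds per global round, and local gradients per edge round. The learning rate is $\eta$, the smoothness constant is $\beta$, and the initial optimality gap is $\Delta$.

### A. State-of-the-Art

Theorem 1 of [1] bounds the average squared gradient norm of RawHFL for $\eta=O(1/(\beta EL))$. The bound still contains two quantities that depend on the trajectory: successive loss differences and stochastic gradient norms. Corollary 1 of [1] telescopes the former as if the loss were fixed.

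For fixed datasets, Liu *et al.* [2] analyzed HFL with exact gradients and obtained a bound exponential in the aggregation period. Wang *et al.* [3] separated the divergences within and between cells. Fang *et al.* [4] removed both through gradient corrections. The last two analyses require $\eta=O(1/(\beta EL))$, so their bounds never fall below order $\beta\Delta/K$.

Algorithm-independent lower bounds are known for one machine [5], [6] and for flat networks. Woodworth [7] treated identical clients, and Patel *et al.* [8] treated heterogeneous clients with zero-respecting algorithms. The recent results in [9], [10] concern particular flat algorithms under Hessian similarity. We know of no matching bounds for two tiers.

Analyses of moving nonconvex objectives, in federated learning [11] and online learning [12], assume a bound on the change in loss *values*. The assumptions of [1] control only the change in *gradients*. Growing finite sums were studied under strong convexity in [13], and restarts were used for drifting convex losses in [14].

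### B. Our Contributions

- We show that the conclusions of [1] can fail with growing datasets, and also with unequal numbers of local steps (Proposition 1).
- We prove a bound with no trajectory-dependent terms. For reliable links it holds for every $\eta\le1/\beta$ (Theorem 1).
- We determine the minimax error for growing datasets and show that restarted RawHFL attains it (Theorem 2). This is the main result.

Section II gives the model, Section III the convergence analysis, and Section IV the minimax problem and its solution. Complete proofs are in the supplementary material. The symbols $C,c,\lesssim,\asymp$ involve absolute constants only.

## II. System Model

### A. Network Model

A central server (CS) coordinates $B$ edge servers (ESs), one per cell. In each edge round, every ES selects $Z$ clients. Client $u$ can compute $L_u\le L$ stochastic gradients, and its upload arrives with known probability $p_u>0$. The selection, $L_u$ and $p_u$ may change between edge rounds. Downlinks and backhaul links are reliable. The initial model is $0$.

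### B. Dataset Acquisition

In global round $k$, client $u$ holds $n_u^k$ samples, whose mean loss is $f_u^k$. Samples are added but never removed. Let $f_b^k$ be the mean loss of the $Z$ clients of cell $b$. Let $f^k=\sum_b\alpha_bf_b^k$, where the weights $\alpha_b\ge0$ sum to one.

Assumption 3 of [1] bounds the gradient noise surely. For single-sample batches, it says that each sample gradient is within $\sigma$ of the dataset gradient. These deviations sum to zero, so for $k'\le k$,
$$\|\nabla f_u^{k'}(w)-\nabla f_u^k(w)\|\le\sigma\,\frac{n_u^k-n_u^{k'}}{n_u^{k'}}.\tag{1}$$
If $n_u^k$ is proportional to $k+1$, the gradient thus moves by at most $\sigma/k$ in round $k$.

## III. Restarted RawHFL: Convergence Analysis

### A. Restarted RawHFL Model

Fix a number $J$ of local moves that is at most every $L_u$, and a window length $W$.

**Step 1 - Local training.** Each selected client starts from its edge model and makes $J$ gradient moves with learning rate $\eta$. Each move uses the average of $\lfloor L_u/J\rfloor$ stochastic gradients. The client uploads the sum $\tilde g_u$ of these averages.

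**Step 2 - Edge aggregation.** With $1_u$ indicating a successful upload,
$$w_b\leftarrow w_b-\frac\eta Z\sum_u\frac{1_u}{p_u}\tilde g_u.$$

**Step 3 - Global aggregation.** After $E$ edge rounds, every edge model is replaced by $w^{k+1}=\sum_b\alpha_bw_b$.

**Step 4 - Restart.** After $W$ global rounds, the CS publishes a random local iterate $\hat w$, and training starts again from $0$. The iterate is taken before a uniformly chosen move, from a uniformly chosen client of a cell drawn with probabilities $\alpha_b$.

When $L_u=J=L$, Steps 1–3 are exactly RawHFL.

### B. Convergence of Restarted RawHFL

**Assumption 1.** Every $f_u^k$ is $\beta$-smooth, and $f^k(0)-\inf f^k\le\Delta$, where $\beta,\Delta>0$.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** Gradient seeds and link indicators are mutually independent. Datasets, selections and workloads do not depend on them.

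**Assumption 4.** For all $w,k,b$, the selected clients satisfy
$$\frac1Z\sum_u\|\nabla f_u^k-\nabla f_b^k\|^2\le\epsilon_0^2,\qquad\sum_b\alpha_b\|\nabla f_b^k-\nabla f^k\|^2\le\epsilon_1^2.$$

**Assumption 5.** For all $w$ and $k\ge1$, $\|\nabla f^k(w)-\nabla f^{k-1}(w)\|\le\nu/k$.

In [1], the second divergence is defined for gradients summed over local steps, so its $\epsilon_1$ is $L$ times ours when $L_u=L$. By (1), linear growth at a fixed set of clients gives Assumption 5 with $\nu=\sigma$. Fixed datasets have $\nu=0$.

The next result explains the two changes to RawHFL. Part (b) is the objective inconsistency identified in [15].

**Proposition 1.**

*(a) For every $\eta\le1/(\beta EL)$, there is a one-client instance with exact gradients that satisfies Assumptions 1–5 and on which RawHFL has $\|\nabla f^k(w^k)\|^2=c\min\{\nu^2,\beta\Delta\}$ for all $k$.*

*(b) With unequal numbers of local steps, the inequality of [1, Theorem 1] can fail even for fixed datasets.*

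To analyze one window, take maxima over all cells and edge rounds and define
$$\sigma_J^2=\max\frac1Z\sum_u\frac{\sigma^2}{\lfloor L_u/J\rfloor},\qquad \pi=\max_u\frac{1/p_u-1}{Z},\qquad\bar\alpha=\max_b\alpha_b,$$
$$m=\beta\eta EJ,\qquad\omega=\pi\beta\eta J(\bar\alpha+me^{2m}),$$
$$\Gamma=(J-1)\sigma_J^2+(J-1)^2\epsilon_0^2+(EJ-1)\frac{\sigma_J^2}{Z}+(EJ-1)^2\epsilon_1^2.$$

**Theorem 1.** *Let the client losses be $\beta$-smooth and satisfy Assumptions 2–4. They may change in every edge round. Let $f$ be $\beta$-smooth with $f(0)-\inf f\le\Delta$. Suppose the weighted mean gradient of the selected clients is always uniformly within $\vartheta$ of $\nabla f$. If $\eta\le1/\beta$ and $\omega\le c$, then*
$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\frac{\Delta}{\eta WEJ}+\vartheta^2+\frac{\beta\eta\sigma_J^2}{Z}\sum_b\alpha_b^2+e^{6m}\beta^2\eta^2\Gamma+\omega\Big(\frac{\sigma_J^2}J+\epsilon_0^2+\epsilon_1^2\Big).\tag{2}$$
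*If $m\le1$, the same bound holds for $\frac1W\sum_{k<W}\mathbb E\|\nabla f(w^k)\|^2$.*

*Sketch of Proof.* As in [3], we follow the mean of the local models and split their dispersion between the two tiers. Gronwall's inequality replaces the usual restriction on $\eta$. Packet losses enter as martingale jumps. See Appendix A.

**Remark 1.** For $J=L$, $\vartheta=0$ and $m\le1$, (2) has the form of [1, Corollary 1] with the gradient norms eliminated. The term $\vartheta^2$ accounts for both selection bias and data growth. Reliable links give $\omega=0$.

## IV. Minimax Problem Formulation and Solution

### A. Problem Formulation

We take a fixed set of clients, $\alpha_b=1/B$, $L_u=L$ and $p_u=1$. We set $\epsilon_0=0$ if $Z=1$, and $\epsilon_1=0$ if $B=1$.

Algorithms follow the graph oracle model of [16]. For gradient queries, write $q'\prec q$ if $q'$ was made earlier by the same client, or in an earlier edge round of the same cell, or in an earlier global round. A query point may be any measurable function of shared randomness and the answers to its predecessors. Messages are unrestricted.

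The CS publishes $\hat w^k$ using the rounds before $k$. The minimax error is
$$\mathcal E_K^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac1K\sum_{k=K}^{2K-1}\mathbb E\|\nabla f^k(\hat w^k)\|^2,$$
where instances have any dimension and satisfy Assumptions 1–5.

### B. Solution

For an integer $W\ge1$, put $D=\beta\Delta/W$ and
$$s_0=\epsilon_0^2+\frac{\sigma^2}L,\quad s_1=\epsilon_1^2+\frac{\sigma^2}{ELZ},\quad\lambda_0=\log\Big(e+\frac D{Es_0}\Big),\quad\lambda_1=\log\Big(e+\frac D{s_1}\Big),$$
with $\lambda_i=\infty$ if $s_i=0$. Define
$$\begin{aligned}
R_{\rm client}&=\frac D{EL}+\sigma\sqrt{\frac D{EL}}+Z\epsilon_0^2+B\epsilon_1^2,\\
R_{\rm cell}&=\frac D{E\min\{L,\lambda_0\}}+\sigma\sqrt{\frac D{ELZ}}+B\epsilon_1^2,\\
R_{\rm net}&=\frac D{\min\{EL,\ E+\lambda_0,\ \lambda_1\}}+\sigma\sqrt{\frac D{ELZB}}.
\end{aligned}$$
Let $R(W)=\min\{\beta\Delta,R_{\rm client},R_{\rm cell},R_{\rm net}\}$ and $R(0)=\beta\Delta$. Note that $WR(W)$ is nondecreasing.

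**Theorem 2.** *For every $K\ge2$ and all values of the other parameters,*
$$\boxed{\ \mathcal E_K^*\asymp\min_{W\in\{0,\dots,\lfloor K/2\rfloor\}}\Big\{R(W)+\frac{\nu^2W^2}{K^2}\Big\}.\ }\tag{3}$$
*Restarted RawHFL, with suitable client selection, batching and learning rate, attains the upper bound in each round $K\le k<2K$. The lower bound holds even when the noise is surely bounded by $\sigma$.*

*Sketch of Proof.* For the upper bound, we apply Theorem 1 to one client, one cell or the whole network. For the lower bound, we build a fixed instance with error $R(W)$ after $W$ rounds and hide many copies of it in the loss. New data tilt the loss so that a fresh copy must be solved in every window. See Appendices C and D.

**Corollary 1.** *Let $n=KELZB$ and*
$$\rho(\tau)=\frac{\tau\beta\Delta}K+\Big(\frac{\tau\beta\Delta\nu}K\Big)^{2/3}+\Big(\frac{\beta\Delta\sigma^2}n\Big)^{1/2}+\Big(\frac{\beta\Delta\sigma^2\nu}n\Big)^{2/5}.$$
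*Then $\mathcal E_K^*\lesssim\rho(1)$, and $\mathcal E_K^*\asymp\rho(1)$ whenever $\rho(1)\le\min\{\epsilon_1^2,\beta\Delta\}$. If the uplinks are lossy with $p_u\ge p$, error $O(\rho(\tau))$ is attainable with $\tau=1+\log(2BZ)/(pE)$.*

A reliable network can simulate packet losses, so the lower bounds also apply to lossy links. Hence, for $\sigma>0$, losses do not affect the leading term as $K\to\infty$. For $\sigma,\nu>0$, no algorithm attains the $K^{-1/2}$ rate stated in [1].

**Remark 2 (Fixed datasets).** For $\nu=0$, (3) gives $\mathcal E_K^*\asymp R(K)$. When the whole network is used, the term $\beta\Delta/K$ of [1], [3], [4] is divided by $\min\{EL,E+\lambda_0,\lambda_1\}$. The gains from edge rounds and local steps multiply when one cell suffices, but only add when the cells must cooperate.

**Remark 3 (The hard losses come from growing datasets).** Give each client $E$ new samples with loss $(k+1)f_u^k-kf_u^{k-1}$ in round $k$. Its mean loss is then $f_u^k$. In our constructions all clients share the same drift, and $\|\nabla f_u^k-\nabla f_u^{k'}\|\le\nu$ for all $k,k'$. Every sample gradient therefore stays within $2\nu$ of the dataset gradient.

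**Remark 4 (Activity levels).** Suppose each client starts with at least one sample and independently gains one per edge round with its own probability, at least $p_{\rm ac}$. For $X\sim\mathrm{Bin}(t,p)$,
$$\mathbb E(1+X)^{-2}\le2\,\mathbb E[(1+X)(2+X)]^{-1}\le2/(pt)^2.$$
By (1) and independence of increments, the mean squared drift over $2W$ rounds after round $K/2$ is at most $C\sigma^2(W^2/K^2+(p_{\rm ac}KE)^{-2})$. The upper bound uses no other drift estimate. It therefore holds with $\nu=\sigma$ and the extra term $\sigma^2/(p_{\rm ac}KE)^2$. This quantifies the effect of the activity level, which [1] left unmeasured.

## V. Conclusion

Data growth slows the optimal convergence of HFL polynomially, and restarted RawHFL attains the optimal rate. The characterization is complete for a fixed set of clients with equal workloads and reliable links. For lossy links we match the leading stochastic term, and for unequal workloads we prove only an upper bound. Our oracle is that of Assumption 2; additional per-sample smoothness may improve the noise terms.

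# Supplementary Material

## Appendix A: Proof of Theorem 1

For a family $v=(v_{b,u})$, put $\|v\|^2=\sum_b\alpha_bZ^{-1}\sum_u\|v_{b,u}\|^2$. Let $\Pi_0$ subtract the cell mean from each entry. Let $\Pi_1$ replace each entry by its cell mean minus the global mean. These are orthogonal projections with orthogonal ranges.

Let $w_t$ be the family of local models before move $t$, with global mean $\bar w_t$ and exact local gradients $d_t$. Put
$$x_t^2=\mathbb E\|\Pi_0w_t\|^2,\quad y_t^2=\mathbb E\|\Pi_1w_t\|^2,\quad S=\operatorname{avg}_t\big[\mathbb E\|\nabla f(\bar w_t)\|^2+\beta^2(x_t^2+y_t^2)\big].$$
All these moments are finite, and $\mathbb E\|\nabla f(\hat w)\|^2\le2S$. Smoothness and Assumption 4 give
$$\|\Pi_0d_t\|\le\epsilon_0+\beta\|\Pi_0w_t\|,\qquad\|\Pi_1d_t\|\le\epsilon_1+\beta\|\Pi_0w_t\|+\beta\|\Pi_1w_t\|,\tag{4}$$
and $\operatorname{avg}_t\mathbb E\|d_t\|^2\lesssim S+\vartheta^2+\epsilon_0^2+\epsilon_1^2$.

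**Packet losses.** Step 2 averages the final local models and adds the jump $-\frac\eta Z\sum_u(1_u/p_u-1)\tilde g_u$. Given the past, these jumps are centered and independent across cells. In global round $k$, their $\alpha_b$-weighted second moments sum to at most
$$\Xi_k=\eta^2\pi\sum_e\mathbb E\|\tilde g^{k,e}\|^2.$$
Since $\mathbb E\|\tilde g\|^2\le2J\sigma_J^2+2J\sum_j\mathbb E\|d_j\|^2$, the average $\bar\Xi$ of the $\Xi_k$ satisfies
$$e^{2m}\beta^2\bar\Xi+\frac{\beta\bar\alpha\bar\Xi}{\eta EJ}\lesssim\omega\Big(\frac{\sigma_J^2}J+\epsilon_0^2+\epsilon_1^2+\vartheta^2+S\Big).\tag{5}$$

**Dispersion.** At the start of an edge round, $\Pi_0w=0$. By (4) and orthogonality of the noise increments, after $j\le J-1$ moves,
$$x_j\le\eta\sqrt j\,\sigma_J+\eta j\epsilon_0+\beta\eta\sum_{i<j}x_i.$$
Gronwall's inequality gives $x_j\le\bar x:=e^m\eta\sqrt{2\Gamma}$.

At the start of global round $k$, $\Pi_1w=0$. After $j\le EJ-1$ moves,
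$$y_j\le\eta\sigma_J\sqrt{j/Z}+\eta j\epsilon_1+m\bar x+\sqrt{\Xi_k}+\beta\eta\sum_{i<j}y_i.$$
A second application of Gronwall's inequality yields
$$x_t^2+y_t^2\lesssim e^{6m}\eta^2\Gamma+e^{2m}\Xi_k.\tag{6}$$

**Descent.** The mean of $d_t$ is within $\vartheta+\beta\|(\Pi_0+\Pi_1)w_t\|$ of $\nabla f(\bar w_t)$. As $\eta\le1/\beta$, move $t$ increases $\mathbb Ef(\bar w)$ by at most
$$-\frac\eta2\mathbb E\|\nabla f(\bar w_t)\|^2+\eta\vartheta^2+\eta\beta^2(x_t^2+y_t^2)+\frac{\beta\eta^2\sigma_J^2}{2Z}\sum_b\alpha_b^2.$$
The jumps of round $k$ add at most $\beta\bar\alpha\Xi_k/2$, and Step 3 leaves $\bar w$ unchanged. Summing gives
$$S\le\frac{2\Delta}{\eta WEJ}+2\vartheta^2+\frac{\beta\eta\sigma_J^2}Z\sum_b\alpha_b^2+3\beta^2\operatorname{avg}_t(x_t^2+y_t^2)+\frac{\beta\bar\alpha\bar\Xi}{\eta EJ}.$$
Insert (6) and (5). For small $c$, the term $C\omega S$ is absorbed on the left, which proves (2).

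Finally, let $m\le1$, and let $k(t)$ be the round containing move $t$. Summing the moves and jumps within a round gives
$$\beta^2\operatorname{avg}_t\mathbb E\|\bar w_t-w^{k(t)}\|^2\lesssim m^2(S+\vartheta^2)+\frac{m\beta\eta\sigma_J^2}Z\sum_b\alpha_b^2+\beta^2\bar\Xi.$$
Smoothness and (5) now give the last claim. ∎

## Appendix B: Proof of Proposition 1

**(a)** Choose a smooth $\psi\ge0$ supported in $[1/2,3]$, with $\psi'=-1$ on $[3/4,2]$. Choose a smooth $\psi_0\ge0$ with compactly supported derivative, such that $\psi_0'=-1-\psi'$ on $[0,1]$ and $\psi_0'=0$ on $[1,\infty)$.

Put $a=\eta EL$, $k_0=\lceil C/(\beta a)\rceil$ and $\ell_k=va\max\{k,k_0\}$, where $v^2=c\min\{\nu^2,\beta\Delta\}$. We may assume $v>0$. Define
$$f^k(w)=v\ell_k\,\psi(w/\ell_k)+v\ell_0\,\psi_0(w/\ell_0).$$
For large $C$, this function is $\beta$-smooth. It is nonnegative, and $f^k(0)\lesssim v^2/\beta$. Since $x\psi''(x)$ is bounded, the derivative changes by $O(v/k)$ in round $k$. Thus the assumptions hold for small $c$.

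On $[vak,va(k+1)]$ we have $(f^k)'=-v$. By induction, $w^k=vak$ and $|(f^k)'(w^k)|=v$.

**(b)** Take one cell with two clients, exact gradients and reliable links. The client with loss $\beta w^2/2+\epsilon_0w$ makes one step, and the client with loss $\beta w^2/2-\epsilon_0w$ makes two. An edge round maps $w$ to
$$w-\tfrac\eta2\big[(3-\beta\eta)\beta w-(1-\beta\eta)\epsilon_0\big].$$
For small $\eta$, the gradient $\beta w^k$ tends to $\epsilon_0(1-\beta\eta)/(3-\beta\eta)$, which is close to $\epsilon_0/3$. The right side of [1, Theorem 1] tends to $O(\eta^2)$ as $K\to\infty$. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

### A. Upper Bound

For $W=0$, publish $0$, whose error is at most $2\beta\Delta$.

For $1\le W\le K/2$, start windows at rounds $K-W,K,K+W,\dots$ and publish the output of the last completed window. For round $k$, apply Theorem 1 with $f=f^k$. The training rounds are at least $K/2$ and within $2W$ of $k$, so drift contributes at most $4\nu W/K$ to $\vartheta$. Selecting one cell adds $\sqrt B\epsilon_1$ to $\vartheta$. Selecting one client adds a further $\sqrt Z\epsilon_0$. It remains to bound the other terms of (2).

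If the selected clients synchronize after every move, Theorem 1 applies with $E=J=1$ and $\Gamma=0$. With $W'$ moves and averaged gradient variance $v$, optimizing $\eta$ gives
$$\beta\Delta/W'+\sqrt{\beta\Delta v/W'}.\tag{7}$$
One client, one cell and the whole network realize, respectively,
$$(W',v)=(WEL,\sigma^2),\qquad\Big(WE,\frac{\sigma^2}{LZ}\Big),\qquad\Big(W,\frac{\sigma^2}{ELZB}\Big).$$
Put $\Lambda=\min\{EL,E+\lambda_0,\lambda_1\}$. Then (7) gives $R_{\rm client}$ always, $R_{\rm cell}$ if $\lambda_0<16$, and $R_{\rm net}$ if $\Lambda<32$.

The remaining cases use larger steps. If $\lambda=\log(e+D'/s)\ge16$ and $m\le\lambda/16$, then $s\le2D'e^{-\lambda}$, so
$$(m+m^2e^{6m})s\lesssim D'e^{-\lambda/2}\lesssim D'/m.\tag{8}$$

For one cell with $\lambda_0\ge16$, treat each edge round as a global round. Take $J=L$ and $m=\beta\eta L=\min\{L,\lambda_0\}/16$. Then $\Gamma\le2L^2s_0$, and (2) and (8) give $O(D/(Em))$.

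For the whole network with $\Lambda\ge32$, note that $\Lambda\le\min\{E,\lambda_1\}+\min\{EL,\lambda_0,\lambda_1\}$. Let $16m$ be the larger of these two minima.

- If it is the first, take $J=1$. Then $\Gamma\le E^2s_1$.
- If it is the second, take $J=L$. Then $\Gamma\le L^2s_0+E^2L^2s_1$.

In both cases $\eta=m/(\beta EJ)\le1/\beta$, and (2) and (8) give $O(D/m)=O(D/\Lambda)$.

### B. Lower Bound

Fix three smooth monotone functions with compactly supported derivatives:

- $\phi$ is odd, with $0\le\phi'\le1$, $|\phi|\le2$, and $\phi(t)=t$ for $|t|\le1$.
- $\Psi$ equals $0$ for $t\le1/2$ and $1$ for $t\ge3/4$.
- $\chi$ equals $1$ for $t\le1/8$ and $0$ for $t\ge1/4$.

Following the gating idea of [6], put $G(v)=\chi\big(\|(1-\chi(|v_i|))_i\|\big)$ for a vector $v$ of any length. Its gradient and Hessian are bounded by $C$. It equals $1$ if $\|v\|_\infty\le1/8$ and $0$ if $\|v\|_\infty\ge1/4$. It is locally independent of entries with $|v_i|<1/8$.

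A *hard instance of length $T$ for $W$ rounds* consists of fixed losses $f_u$ and unbiased oracles $g_u(z,\xi)$ on some $\mathbb R^{d_0}$, a number $\delta\in(0,1/8)$, and a subspace $V_q$ for each query. The subspaces may depend on the oracle seeds. With $V_q^-=\sum_{q'\prec q}V_{q'}$, we require:

- **(H1)** $|f_u|\le CT$, $\|\nabla^2f_u\|\le C$, and $\langle\nabla f_u(z),z\rangle$ is bounded. The first two bounds imply $\|\nabla f_u\|\le C\sqrt T$.
- **(H2)** If client $u$ makes query $q$ and $\operatorname{dist}(z,V_q^-)\le\delta$, then $g_u(z,\xi_q)\in V_q$.
- **(H3)** If $\operatorname{dist}(z,\sum_qV_q)\le\delta$, then $\|\nabla f(z)\|\ge1/2$.

The instance *certifies* $r>0$ if $T\le C\beta\Delta/r$, the squared noise is surely at most $C\sigma^2/r$, and the two mean-square divergences are at most $C\epsilon_0^2/r$ and $C\epsilon_1^2/r$. The divergence bounds must hold for function values as well as gradients.

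The last condition of (H1) will be automatic. Smooth functions $h$ for which $h$ and $\langle\nabla h(z),z\rangle$ are bounded form an algebra that is closed under smooth composition. This algebra contains each of our cutoffs applied to a linear form or seminorm plus a member of the algebra. All losses below are built in this way.

**Lemma 1.** *For every $W\ge0$, some hard instance for $W$ rounds certifies $R(W)$.*

**Lemma 2.** *Let possibly time-varying losses $\Phi_u^k$ satisfy (H1) and (H2) for $2K$ rounds. For $k$ in a set $\mathcal K$, suppose $\|\nabla\Phi^k\|\ge1/2$ within distance $\delta$ of the sum of the subspaces of rounds before $k$. Then every algorithm has an instance on which*
$$\sum_{k\in\mathcal K}\mathbb E\|\nabla f^k(\hat w^k)\|^2\ge|\mathcal K|/16.$$
*This instance has smoothness at most $C$, gap at most $CT$, and no larger noise, gradient divergences or drift.*

Both lemmas are proved in Appendix D. We also use the rescaling $f\mapsto(Cr/\beta)f(\beta w/(C\sqrt r))$. It makes the losses $\beta$-smooth, multiplies gradients by $\sqrt r$, and gives gap $O(rT/\beta)$.

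Apply both lemmas with $2K$ rounds and rescale with $r=cR(2K)$. This gives
$$\mathcal E_K^*\gtrsim R(2K).\tag{9}$$
We next prove that, for $0\le W<K$,
$$\mathcal E_K^*\gtrsim\min\{R(W),\ \nu^2(W+1)^2/K^2\}.\tag{10}$$

**The moving instance.** Take the instance of Lemma 1. Starting at round $K$, form $\lfloor K/(W+1)\rfloor$ windows of $W+1$ rounds. Let $k_s$ be the last round of window $s$. Give this window variables $z_s\in\mathbb R^{d_0}$ and $t_s\in\mathbb R$, and define
$$a_s(k)=\Big(1-\frac{|k-k_s|}{W+1}\Big)_+,\qquad\theta_s=\Psi(|t_s|/T)\,G\big((t_{s'}/T)_{s'>s}\big),$$
$$\Phi_u^k=\sum_s\big[\theta_sf_u(z_s)-C_1T\,a_s(k)\,\phi(t_s/T)\big].$$
Here $C_1$ is a large absolute constant, and the losses are frozen after round $2K-1$. The oracle returns $\theta_sg_u(z_s,\xi)$ in the variables $z_s$, and exact derivatives in the variables $t_s$.

The supports of the $\theta_s$ are disjoint, with $\|\nabla\theta_s\|\le C/T$ and $\|\nabla^2\theta_s\|\le C/T^2$. Also $\sum_sa_s(k)\le1$. Hence (H1) holds and the noise does not increase. The gradient divergences grow by at most a constant factor, because the value divergences control the terms containing $\nabla\theta_s$. The drift per round is $O(1/(W+1))$.

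**Subspaces.** Before round $K$, take $V_q=\{0\}$. In the first $W$ rounds of window $s$, let $V_q$ consist of all variables of earlier windows, the variable $t_s$, and the corresponding subspace from Lemma 1 in $z_s$. In the last round of the window, include all of $z_s$. After the last window, take the whole space.

Near these subspaces, $\Phi_u^k$ does not depend on the variables of later windows. Thus (H2) follows from (H2) for the fixed instance.

**Large gradients.** Let $\mathcal K$ contain the rounds $k$ of each window $s$ with $a_s(k)\ge1/2$. Then $|\mathcal K|\ge K/4$. Consider a point near the sum of the subspaces preceding such a round.

- If $|t_s|\le T$, then $|\partial\Phi^k/\partial t_s|\ge C_1/2-C\ge1$.
- If $|t_s|>T$, then $\theta_s=1$, and (H3) gives $\|\nabla_{z_s}\Phi^k\|\ge1/2$.

Apply Lemma 2 and rescale with $r=c\min\{R(W),\nu^2(W+1)^2/K^2\}$. For small $c$, the drift is at most $\nu/(2K)$ and all assumptions hold. This proves (10).

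**Final result.** Let $2r^*$ be the right side of (3). Let $W$ be the largest integer in $[0,K/2]$ with $\nu^2W^2/K^2<r^*$. Then $R(W)\ge r^*$. If $W=\lfloor K/2\rfloor$, use (9) and $R(2K)\ge R(W)/6$. Otherwise $\nu^2(W+1)^2/K^2\ge r^*$, and we use (10). In both cases $\mathcal E_K^*\gtrsim r^*$. ∎

### C. Proof of Corollary 1

Let $g(W)=D+\sigma\sqrt{D/(ELZB)}$, so that $R(W)\le g(W)$. Let $W^*\in(0,\infty]$ solve $g(W)=\nu^2W^2/K^2$. Then $\rho(1)\asymp g(K)+g(W^*)$. Taking $W=\lfloor\min\{W^*,K/2\}\rfloor$ proves the upper bound. If this is $0$, use $g(W^*)\ge\beta\Delta$.

Conversely, $D/\lambda_1\gtrsim\min\{D,\epsilon_1^2\}$, so $R(W)\gtrsim\min\{\beta\Delta,\epsilon_1^2,g(W)\}$. Also $g(W)+\nu^2W^2/K^2\ge\max\{g(K),g(W^*)\}$ for $W\le K$. This proves the lower bound.

For lossy links, put $n_0=\lceil\log(2BZ)/p\rceil$, and form phases of $\lceil2n_0/E\rceil=O(\tau)$ global rounds. Clients average gradients at the current global model during all but the last $n_0$ edge rounds of a phase. They send that average in each remaining edge round.

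The CS takes a step only if every client was heard. This event has probability at least $1/2$ and is independent of the gradients. The descent inequality therefore gives (7), up to a constant, for a random global iterate, with $W'\asymp W/\tau$ and $v\lesssim\sigma^2/(\tau ELZB)$. If no phase fits in a window, publish $0$. Optimizing $W$ as above gives $\rho(\tau)$. ∎

## Appendix D: Proofs of Lemma 1 and Lemma 2

### A. Proof of Lemma 1

#### 1) The chain

We use a widened form of the chain in [5]. Hiding its next level with noise follows [6], and requiring many random discoveries per level is related to [18].

For $z\in\mathbb R^{T\times Q}$, put $t_{ij}=\sqrt Qz_{ij}$ and $t_{0j}=1$. Define
$$A_i=\frac1Q\sum_j\phi(t_{ij}),\qquad A_i^\pm=\frac1Q\sum_j\Psi(\pm t_{ij}),$$
$$F(z)=\sum_{i=1}^T\big[\Psi(4A_{i-1}^-)(2-A_i)-\Psi(4A_{i-1}^+)(2+A_i)\big].$$
Each summand involves two adjacent levels and has bounded value, gradient and Hessian. Hence $F$ satisfies (H1). Each partial derivative of each summand lies in $[-C/\sqrt Q,0]$.

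Suppose fewer than half of the entries on level $T$ have $|t_{Tj}|\ge3/4$, and let $i$ be the first level with this property. One of the factors $\Psi(4A_{i-1}^\pm)$ equals $1$, and at least half of the entries on level $i$ have $\phi'=1$. Thus
$$\|\nabla F\|^2\ge1/2.\tag{11}$$
Taking $T=Q=1$ settles the case $W=0$.

#### 2) Reduction to seven terms

For $W\ge1$, put
$$r_1=\frac D{EL},\qquad r_2=\sigma\sqrt{\frac D{ELZB}},$$
$$r_3=\min\Big\{D,\sigma\sqrt{\frac D{ELZ}}\Big\},\qquad r_4=\min\Big\{\frac DE,\sigma\sqrt{\frac D{EL}}\Big\},$$
$$r_5=\min\Big\{\frac D{E\lambda_0},Z\epsilon_0^2\Big\},\quad r_6=\min\Big\{\frac D{\lambda_1},B\epsilon_1^2\Big\},\quad r_7=\min\Big\{\frac D{E+\lambda_0},B\epsilon_1^2\Big\},$$
and let $\bar r$ be their maximum.

If $\sigma\sqrt{D/(ELZ)}$ or $B\epsilon_1^2$ exceeds $\bar r$, then $R_{\rm net}\le2\bar r$. Otherwise, if $\sigma\sqrt{D/(EL)}$ or $Z\epsilon_0^2$ exceeds $\bar r$, then $R_{\rm cell}\le3\bar r$. In the remaining case, $R_{\rm client}\le4\bar r$. It therefore suffices to certify each positive $r=\min\{\beta\Delta,r_i\}$.

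#### 3) The terms $r_1,\dots,r_4$

Put $n_1=\max\{1,\lceil\sigma^2/r\rceil\}$ and $Q=8n_1-7$. Give every client the loss $F$. Call level $i$ *on* if $\max\{A_i^+,A_i^-\}>1/8$.

The oracle returns $\nabla F$, except on the level following the last level that is on. There it keeps one uniformly random entry $\xi$, multiplied by $Q$, and sets the others to zero. This oracle is unbiased, and its squared noise is at most $C(Q-1)\lesssim\sigma^2/r$.

Assign each query a level $i(q)<T$ that is nondecreasing along $\prec$, so that each query has fewer than $n_1$ predecessors on its own level. Let $V_q$ be spanned by all levels below $i(q)$ and the entry $(i(q),\xi_q)$. Take $\delta=1/(10\sqrt Q)$.

Near $V_q^-$, level $i(q)$ and all later levels are off. The gradient vanishes above level $i(q)$. On that level it is either zero or reduced by the oracle to the entry $\xi_q$. This proves (H2), and (11) gives (H3).

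For $r_1$, assign levels by local time, so that $T-1=WEL$. For $r_2$, list all queries in time order and cut the list into groups of $n_1$. For $r_3$, do so separately for each cell in each global round. For $r_4$, do so separately for each client in each edge round. Parallel lists use the same levels. The resulting values of $T-1$ are
$$\lceil WELZB/n_1\rceil,\qquad W\lceil ELZ/n_1\rceil,\qquad WE\lceil L/n_1\rceil.$$
In each case $T\lesssim\beta\Delta/r$.

#### 4) The terms $r_5,r_6,r_7$

Divide the clients among $M$ *owners*. Divide time into $Y$ *epochs* of $H$ *stages*, in each of which an *agent* makes $N$ queries, as follows.

| Term | Owner | $M$ | Epoch | $Y$ | $H$ | Agent | $N$ | $(\epsilon,\lambda)$ |
|---|---|---|---|---|---|---|---|---|
| $r_5$ | position within a cell | $Z$ | edge round | $WE$ | $1$ | client | $L$ | $(\epsilon_0,\lambda_0)$ |
| $r_6$ | cell | $B$ | global round | $W$ | $1$ | cell | $ELZ$ | $(\epsilon_1,\lambda_1)$ |
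| $r_7$ | cell | $B$ | global round | $W$ | $E$ | client | $L$ | $(\epsilon_0,\lambda_0)$ |

Within an epoch, each predecessor of a query belongs either to the same agent and stage, or to the same owner and an earlier stage. Since $r>0$, we have $M\ge2$ and $\lambda<\infty$. In every row,
$$Y(H+\lambda)\le2\beta\Delta/r,\qquad re^{-\lambda}\le\epsilon^2+\sigma^2/N.\tag{12}$$
A mean-square divergence of $C/M$ between owners is permitted, because $r\le Z\epsilon_0^2$ in the first row and $r\le B\epsilon_1^2$ in the others.

Take $Q=1$, and write $F(x)=\sum_ih(x_i,x_{i+1})$ with $x_0=1$. Each *link* $h(a,b)$ vanishes for $|a|\le1/2$.

Any set with at least two members has *alternating weights* $\kappa_{u,i}\in[-2,1]$. These have mean zero for each $i$, and each member has weight $1$ at one of any two consecutive indices. To obtain them, split the set into near-halves and alternate which half receives weight $1$.

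**Few owners.** Suppose $M$ is below an absolute constant $M_0$. We use the odd-even splitting of [17], with a gate. Put $T=2Y+1$, take alternating weights over the owners, and use exact gradients of
$$f_u=F-\sum_{i=1}^{T-1}\kappa_{u,i}\,G(x_{i+1},\dots,x_T)\,h(x_i,x_{i+1}).$$
The corrections have disjoint supports and mean zero. Thus $f=F$, and the divergence between owners is at most $C\lesssim1/M$.

In epoch $k$, let $V_q$ span the first $i$ coordinates, where $i\in\{2k-1,2k\}$ has $\kappa_{u,i}=1$. Near this subspace the next link is cancelled, so (H2) holds. Equation (11) gives (H3).

From now on, $M\ge M_0$. Each owner will be forced to acquire a small private displacement. This displacement doubles along the chain until it cancels a link for that owner alone.

**Construction.** Let $\mu=4^{-\ell}$ be the largest such power with $H\mu\le ce^{-\lambda}$, and put $P=2H+\ell$. Set
$$\mu_i=\mu\ \ (1\le i\le2H),\qquad\mu_{2H+j}=4^j\mu\ \ (1\le j\le\ell),\qquad\mu_{P+1}=1.$$
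Then $\sum_i\mu_i\le C$. Divide the chain into $Y$ blocks with levels $0,\dots,P$, followed by one last coordinate. Level $P+1$ means the coordinate following the block. By (12), $T=Y(P+1)+1\lesssim\beta\Delta/r$.

For each owner $a$, block $k$ and level $1\le i\le P$, add private variables $v_i=(y_i,\zeta_i)\in\mathbb R\times\mathbb R^{2N}$. Suppressing $a$ and $k$, define
$$\bar x_i=x_i+\frac{\mu_i}{32(1+\mu_i)}\,\phi\Big(32\Big(\frac{y_i}{\sqrt{\mu_i}}-x_i\Big)\Big),\qquad\gamma_i=1-\chi\Big(\frac{\|v_i\|}{\sqrt{\mu_i}}\Big).$$
On coordinates without private variables, put $\bar x=x$ and $\gamma=0$. We have $|\bar x_i-x_i|\le\mu_i/16$. Moreover,
$$\bar x_i=\frac{x_i+\sqrt{\mu_i}\,y_i}{1+\mu_i}\qquad\text{if }\Big|\frac{y_i}{\sqrt{\mu_i}}-x_i\Big|\le\frac1{32}.\tag{13}$$

Put $e_i=h(\bar x_i,\bar x_{i+1})-h(x_i,x_{i+1})$ for $i<P$, and $e_P=-h(x_P,x_{P+1})$. Let $\bar x_{a,>k}$ list owner $a$'s values $\bar x$ after block $k$. Let $v_{-a,k}$ list the other owners' private variables in block $k$. A client $u$ of owner $a$ has loss
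$$f_u=F+\sum_k\Theta_{a,k}\sum_{i=0}^P\big(\gamma_i+\kappa_{u,i}(1-\gamma_i)\big)e_i,\qquad\Theta_{a,k}=G(\bar x_{a,>k})\,\chi(\|v_{-a,k}\|).\tag{14}$$
The weights and the oracle depend on the case.

*Case 1: $\epsilon^2\ge\sigma^2/N$.* The oracle is exact, and $\kappa_{u,i}=0$ for $i\ge2H$. For $i<2H$, take $\kappa_{u,i}=1$ in rows $r_5,r_6$. In row $r_7$, take alternating weights within each cell, which is possible because $\epsilon_0>0$ forces $Z\ge2$. By (12), $H\mu\lesssim\epsilon^2/r$.

*Case 2: $\epsilon^2<\sigma^2/N$.* Take $\kappa=0$. Let $k^*$ be the last block containing a chain coordinate of modulus above $3/8$, or $1$ if there is none. Let $b_\xi$ be the $\xi$-th unit vector of $\mathbb R^{2N}$ minus $\mathbf 1/(2N)$, with $\xi$ uniform. In each block $k\ge k^*$ and each level $1\le i\le H$, the oracle adds
$$\sqrt{2N}\,o_i\,b_\xi,\qquad o_i=\partial_{y_i}f_u-\sqrt\mu\,\partial_{x_i}f_u,$$
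to the owner's $\zeta_i$ component of the gradient. This noise is centered. By (12), $NH\mu\lesssim\sigma^2/r$.

**Smoothness.** The value, gradient and Hessian of $\bar x_i-x_i$ are $O(\mu_i)$, $O(\sqrt{\mu_i})$ and $O(1)$. The first two derivatives of $\gamma_i$ are $O(\mu_i^{-1/2})$ and $O(\mu_i^{-1})$. Since $\mu_i\le\mu_{i+1}\le4\mu_i$, both $e_i$ and $\gamma_ie_i$ have value, gradient and Hessian of orders
$$O(\mu_{i+1}),\qquad O(\sqrt{\mu_{i+1}}),\qquad O(1).\tag{15}$$
Each involves only two adjacent levels. The function $\Theta_{a,k}$ has bounded gradient and Hessian, because the entries $\bar x_i$ use disjoint variables.

On the support of block $k$'s correction, some chain coordinate in that block has modulus at least $7/16$, while all later ones have modulus at most $5/16$. At any point, therefore, at most one block contributes, and it is the same block for all owners. This proves (H1).

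**Divergences.** Write $f_u-F=I_a+I'_u$, where $I'_u$ contains the terms with $\kappa$. By (15),
$$|I'_u|^2+\|\nabla I'_u\|^2\lesssim H\mu.$$
A term of $I_a$ contributes only if $\mu_i\le64\|v_i\|^2$. Hence, for the contributing block $k$,
$$|I_a|^2+\|\nabla I_a\|^2\lesssim\mathbf 1\{\Theta_{a,k}\ne0\}\min\Big\{1,\sum_i\|v_{a,k,i}\|^2\Big\}.$$
If $\Theta_{a,k}\ne0$ for one owner, the other owners' private variables in that block have total squared norm at most $1/16$. The right sides therefore sum to at most $2$.

In Case 2, the divergence between owners is $O(1/M)$, and the other divergence is zero. In Case 1, rows $r_5,r_6$ add $O(H\mu)$ between owners. In row $r_7$, the $I'_u$ average to zero in each cell, so they add $O(H\mu)$ only within cells. All these amounts are permitted.

For large $M_0$ and small $c$, we also have
$$\|\nabla f-\nabla F\|^2\le C(1/M+H\mu)\le1/25.\tag{16}$$

**Noise in Case 2.** Only block $k^*$ can contribute a correction. In that block, (15) gives $|o_i|\lesssim\sqrt\mu$ for $i\le H$. Levels $i\ge1$ of later blocks enter $f_u$ only through $G$, so there $|o_i|\lesssim\sqrt\mu\,|\partial G/\partial\bar x_i|$. Since $\|\nabla G\|\le C$, the squared noise is $O(NH\mu)=O(\sigma^2/r)$.

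**Subspaces.** Consider a query in stage $s\in\{1,\dots,H\}$ of epoch $k$. Let $V_q$ contain all variables of earlier blocks and level $0$ of block $k$. It is zero on all later coordinates and on the other owners' private variables in block $k$. On the remaining variables $(x_i,y_i,\zeta_i)$, it is defined as follows.

- In Case 1, let $j$ be the first of $2s-2,2s-1$ with $\kappa_{u,j}=1$. Levels up to $j$ are unrestricted.
- In Case 2, let $j=s$. Levels below $j$ are unrestricted. Level $j$ is spanned by $(1,\sqrt\mu,0)$ and the vectors $(0,1,\sqrt{2N}\,b_\xi)$ for the agent's $N$ seeds in this stage.
- In both cases, each level $i>j$ is spanned by $(1,\sqrt{\mu_i},0)$.

The description of predecessors above gives $V_q^-\subseteq V_q$. The last chain coordinate vanishes on every $V_q$, so (11) and (16) give (H3).

It remains to prove (H2), with $\delta=\sqrt\mu/100$. For coefficients supported on at most $N$ indices,
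$$\Big\|\sum_\xi c_\xi b_\xi\Big\|^2=\sum_\xi c_\xi^2-\frac{(\sum_\xi c_\xi)^2}{2N}\ge\frac{(\sum_\xi c_\xi)^2}{2N}.$$
Thus, in Case 2, $\|\zeta_j\|\ge|y_j-\sqrt\mu x_j|$ on $V_q$. On every restricted level of $V_q$, it follows that $\|v_i\|\ge\sqrt{\mu_i/2}\,|x_i|$.

Let $z$ be within $\delta$ of $z'\in V_q$, and consider a restricted level $i$. If $|x_i'|\ge3/8$, then $\|v_i\|/\sqrt{\mu_i}>1/4$, so $\gamma_i=1$ near $z$. Otherwise $|x_i|,|\bar x_i|<1/2$, so link $i$ and $e_i$ both vanish near $z$. In Case 1, the coefficient of $e_j$ in (14) is identically $1$.

Consequently, near $z$, every corrected link $i\ge j$ equals $h(\bar x_i,\bar x_{i+1})$, except link $P$, which equals zero. Here we used $\Theta_{a,k}=1$ near $z$. The gates of earlier blocks depend on block $k$ only through the $\bar x_i$, and are locally independent of later blocks.

So $f_u$ is locally independent of the variables on which $V_q$ vanishes, and depends on levels $i>j$ only through $\bar x_i$. By (13), its gradient on such a level is a multiple of $(1,\sqrt{\mu_i},0)$, and no noise is added there.

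In Case 2, $f_u$ is locally independent of $\zeta_j$, and $k^*\le k$. The answer on level $j$ is therefore
$$\partial_{x_j}f_u\cdot(1,\sqrt\mu,0)+o_j\,(0,1,\sqrt{2N}\,b_{\xi_q}).$$
All remaining components lie in unrestricted variables. Hence the answer belongs to $V_q$. ∎

### B. Proof of Lemma 2

We adapt the random rotation and soft projection of [5]. Let $U\in\mathbb R^{d\times d_0}$ be a uniformly random isometry. For a large radius $\varrho$, put
$$\mathsf p(w)=\varrho\,\phi(\|w\|/\varrho)\frac w{\|w\|},\qquad\mathsf r(w)=\int_0^{\|w\|}\Psi(t/\varrho)\,dt,$$
$$f_u^k(w)=\Phi_u^k(z)+\mathsf r(w),\qquad z=U^\top\mathsf p(w).$$
The oracle returns $\nabla\mathsf p(w)\,Ug_u(z,\xi)+\nabla\mathsf r(w)$. Since $\|\nabla\mathsf p\|\le1$, the noise, divergences and drift do not increase. The gap is at most $CT$. The second derivatives of $\mathsf p$ and $\mathsf r$ are $O(1/\varrho)$, so the smoothness is at most $C$ for large $\varrho$.

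The inner product of the two summands of $\nabla f^k$ has modulus at most $2|\langle\nabla\Phi^k(z),z\rangle|/\varrho$. Also, $\mathsf p$ is the identity for $\|w\|\le\varrho$, and $\|\nabla\mathsf r\|=1$ elsewhere. By (H1), for large $\varrho$,
$$\|\nabla f^k(w)\|^2\ge\min\{1,\|\nabla\Phi^k(z)\|^2\}-1/8.\tag{17}$$

Condition on all oracle seeds and the algorithm's randomness, so that the subspaces are fixed. Consider the *ideal run*, in which $g_u(z,\xi_q)$ is projected onto $V_q$ before the answer is formed. Treat each published model as a query that receives no answer.

Fix a query $q$. List its predecessors in time order, followed by $q$, as $q_1,\dots,q_l$. Since $\prec$ is transitive, each listed query point is determined by earlier answers in the list.

Start with $X_0=\{0\}$. At step $i$, choose a unit vector $b_i\perp X_{i-1}$ with $\mathsf p(w_{q_i})\in X_{i-1}+\mathbb Rb_i$. For $i<l$, reveal $U^\top b_i$ and the restriction of $U$ to $V_{q_i}$, and put
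$$X_i=X_{i-1}+\mathbb Rb_i+UV_{q_i}.$$
The revealed data determine $U^\top$ on $X_i$, and hence determine the ideal answer.

By induction, the conditional law of $U$ is invariant under orthogonal maps that fix $X_i$ pointwise. Indeed, such maps preserve both the previous conditional law and the newly revealed data. Since $\dim X_i\le l+d_0$, the quantity $\varepsilon^2=\sum_i\|U^\top b_i\|^2$ satisfies
$$\mathbb E\varepsilon^2\le\frac{ld_0}{d-l-d_0}.$$

Write $\mathsf p(w_q)=b+Uv$, where $b$ is in the span of the $b_i$ and $v\in V_q^-$. The $b_i$ are orthonormal, so $\|U^\top b\|\le\varepsilon\|b\|$. Moreover,
$$2\varrho\ge\|(I-UU^\top)b\|\ge(1-\varepsilon)\|b\|.$$
For $\varepsilon<1$, it follows that $\operatorname{dist}(U^\top\mathsf p(w_q),V_q^-)\le2\varrho\varepsilon/(1-\varepsilon)$.

There are finitely many queries. For large $d$, Markov's inequality and a union bound make all these distances at most $\delta$ with probability at least $1/2$. On that event, (H2) shows inductively that the real and ideal runs coincide. Then (17) gives $\|\nabla f^k(\hat w^k)\|^2\ge1/8$ for all $k\in\mathcal K$. Averaging over $U$ yields a fixed $U$ with the claimed property. ∎
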